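# Minimax rates for correcting measurement error bias in estimates of air pollution impacts: the role of monitor co-location and siting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions of crop yields or health outcomes on several air pollutants usually rely on error-prone proxies. Correcting them with monitor data faces three obstacles: different sites measure different pollutants, sites are chosen according to the true pollution levels, and the proxy errors may be related to the outcome. Kluger, Lobell and Owen (2023) called for methods that handle all three at once. We determine, up to constant factors, how accurately this can be done. We assume independent observations of bounded variables, a design density bounded above and below, and proxy errors that are conditionally sub-exponential at known scales $\sigma_j$ but otherwise arbitrary. The unknown siting functions are assumed to be sufficiently smooth, bounded away from zero, and dependent only on the true concentrations and covariates. With $N$ unmonitored observations, and $n_A$ observations that measure every pollutant in a set $A$, the minimax error for each pollutant coefficient is of order
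$$N^{-1/2}+\sum_{A\neq\emptyset}\frac{\prod_{j\in A}\sigma_j}{\sqrt{1+n_A}}+\big(\max_j\sigma_j\big)^{s+1},$$
where $s$ is the smoothness of the siting functions. Thus, short of measuring all pollutants together, each additional order of co-location removes one further power of the proxy error. Without sites that measure all pollutants, even linear regression coefficients are not identified in general.

## 1. Introduction

Emission limits are set one pollutant at a time, so regulators need to know how much of the damage to crops or health is due to each pollutant. The evidence usually comes from a regression of the outcome on several concentrations. Since few locations have monitors, the concentrations are often replaced by proxies from satellites, chemical transport models or machine learning. Kluger, Lobell and Owen (2023) showed that the resulting measurement error bias (MEB) need not be conservative. If no pollutant is beneficial, the pollutants have positive partial correlations, and the errors are classical and uncorrelated, then any bias in the coefficient of a harmless pollutant points towards harm.

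The natural remedy is to use the monitors as validation data. Their paper closes by naming three obstacles and calling for methods that overcome them together. First, the error may be *differential*, meaning that it is related to the outcome. Second, monitors tend to be placed where pollution is high, so the true concentrations are distributed differently at monitors and on farmland. Third, different sites measure different pollutants. In their Midwestern panel, only 193 county-years have measurements of all six pollutants.

Existing methods address parts of this problem. Regression calibration ordinarily assumes nondifferential error (Carroll et al., 2006). Prediction-powered inference (Angelopoulos et al., 2023; Kluger et al., 2025) allows differential error, and it now covers general missingness patterns (Chen et al., 2025; Xu et al., 2025; Zhao and Candès, 2025). These extensions use complete cases and rely on missingness at random or related conditions. Selection on a continuous unobserved value is treated in work on label shift and shadow variables (D'Haultfœuille, 2010; Lee, Ma and Zhao, 2023; Li et al., 2023), which uses complete cases and completeness conditions. Geostatistical treatments of preferential siting use parametric models (Diggle, Menezes and Su, 2010). To our knowledge, no earlier result determines what is achievable when all three obstacles are present.

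In this paper we find the minimax error for every monitoring network, under regularity conditions and two assumptions. The first bounds the size of the error in the $j$th proxy by a scale $\sigma_j$. The second says that siting depends on the true concentrations and covariates through unknown positive functions with $s$ derivatives. The minimax error is of order
$$N^{-1/2}+\sum_{A\neq\emptyset}\frac{\prod_{j\in A}\sigma_j}{\sqrt{1+n_A}}+\big(\max_j\sigma_j\big)^{s+1}.\tag{1}$$
The constants do not depend on the sample sizes or the error scales, so the formula is most informative when the proxies are fairly accurate. When every $\sigma_j$ equals $\sigma$, it has three consequences.

1. Suppose every $m$ pollutants are measured together somewhere, but some $m+1$ never are. Then the error remaining with unlimited data is of order $\sigma^{m+1}$. With three or more pollutants, co-locating every pair is therefore not enough for identification, although a linear regression involves only second moments.
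2. Not knowing the siting functions adds only the last term of (1). By contrast, treating siting as ignorable can leave a bias of order $\sigma^2$, however many pollutants are co-located.
3. Sites that measure many pollutants can be rare. To match the accuracy given by $n$ observations of each single pollutant, a set of $k$ pollutants needs on the order of $n\sigma^{2(k-1)}$ joint observations.

Several ingredients are borrowed. Small-error expansions are standard for measurement error (Chesher, 1991; Evdokimov and Zeleneev, 2023). With random siting, our decomposition reduces to the anchored decomposition (Kuo et al., 2010), and the sum in (1) has the form familiar from multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016). Our estimator uses augmentation and balancing (Robins, Rotnitzky and Zhao, 1994; Hirshberg and Wager, 2021), with a sequential argument from approachability and defensive forecasting (Blackwell, 1956; Vovk, Takemura and Shafer, 2005). Hiding information in a parity is also a known device (see Bogdanov et al., 2016). The new part is the treatment of unknown siting functions whose arguments may never be observed together, along with the matching lower bounds.

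Section 2 describes the sampling model and derives a bias formula. Section 3 states the upper and lower bounds and their consequences for network design. Section 4 constructs the estimator and confidence intervals, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Setup, notation and a general bias formula

Let $Y$ be the outcome, $Z\in\mathbb R^p$ the covariates measured without error, $X\in\mathbb R^d$ the true concentrations and $W\in\mathbb R^d$ their proxies. Write
$$U=(X,Z),\qquad V=(W,Z),\qquad O=(Y,W,Z),$$
with lowercase letters for their values, and let $[d]=\{1,\dots,d\}$. Let $P$ be the law of $(X,O)$ in the target population, and write $Ph$ for the mean of a function $h$ under $P$. The estimand is
$$\beta=\mathrm{Cov}(U)^{-1}\mathrm{Cov}(U,Y),$$
and $\beta_j$, for $j\in[d]$, is the coefficient of pollutant $j$. We do not assume that the regression function is linear.

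The target sample consists of $N$ copies of $O$ drawn from $P$. There are also $K$ types of monitoring site. Type $k$ measures the pollutants in a set $S_k\subseteq[d]$ and supplies $N_k$ copies of $(X_{S_k},O)$ drawn from the law
$$dP_k=\pi_k(X,Z)\,dP.\tag{2}$$
We call $\pi_k$ a *siting function*. It may depend on pollutants that type $k$ does not measure. Equation (2) says that $(Y,W)$ has the same conditional law given $(X,Z)$ at monitors and in the target population. For nonempty $A\subseteq[d]$, let
$$n_A=\sum_{k:\,S_k\supseteq A}N_k.$$

We use the following regularity conditions, where $M\geq1$ is a constant.

- (i) All observations are independent, $N\geq3$, and $N_k\leq N$ for all $k$.
- (ii) $|Y|\leq1$, and $U$ and $V$ take values in $\Omega=[0,1]^q$, where $q=d+p$. Under $P$, the density of $V$ lies between $1/M$ and $M$.
- (iii) Under $P$, the eigenvalues of $\mathrm{Cov}(U)$ are at least $1/M$.

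Since $\beta$ is a function of moments, we first ask how to estimate $PF$ for a known function $F(x,o)$. We split $F$ into pieces that can be evaluated at different sites.

Let $\mathcal A$ be a collection of nonempty subsets of $[d]$. Assign each $A\in\mathcal A$ to a site type that measures all of $A$, and denote the law and siting function of that type by $P_A$ and $\pi_A$. Put $\mathcal A_0=\mathcal A\cup\{\emptyset\}$ and $P_\emptyset=P$. For $A\in\mathcal A$, let $g_A>0$ be a guess for $\pi_A$, with error $\delta_A=g_A-\pi_A$. For all other $A$, set $g_A=1$.

Let $x^A$ be the vector with coordinates $x_j$ for $j\in A$ and $w_j$ for $j\notin A$. Define recursively
$$H_AF(x,o)=\frac{F(x^A,o)-\sum_{B\subsetneq A}g_B(x^A,z)\,H_BF(x,o)}{g_A(x^A,z)}.\tag{3}$$
Thus $H_\emptyset F=F(w,o)$, and $H_AF$ depends on $x$ only through $x_A$. Each $H_A$ is linear and commutes with multiplication by functions of $o$. Taking $A=[d]$ in (3) gives
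$$F=\sum_{A\subseteq[d]}g_A(x,z)\,H_AF.\tag{4}$$

The quantity $L_g(F)=\sum_{A\in\mathcal A_0}P_AH_AF$ can be estimated by sample means. By (2) and (4), its bias is
$$L_g(F)-PF=-\sum_{A\in\mathcal A}P[\delta_AH_AF]-\sum_{A\notin\mathcal A_0}PH_AF.\tag{5}$$
The first sum comes from guessing the siting functions, and the second from gaps in co-location.

For example, take two pollutants that are never co-located, with $g=\pi$ and $F=x_1y$. The omitted piece is
$$H_{\{1,2\}}F=(x_1-w_1)\,y\,\Big(1-\frac{\pi_{\{1\}}(x_1,x_2,z)}{\pi_{\{1\}}(x_1,w_2,z)}\Big).$$
Although $F$ does not involve the second pollutant, siting makes this piece nonzero. It has the size of a product of two proxy errors.

## 3. Theoretical investigation of the attainable accuracy

Fix an integer $s>d+q/2$. Let $H^s$ be the Sobolev space of functions on $\Omega$ with square-integrable derivatives up to order $s$, with norm $\|\cdot\|_H$. Our two assumptions are as follows.

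- (I) *Proxy Accuracy Assumption.* There are known $\sigma_1,\dots,\sigma_d\in(0,1]$ such that, under $P$,
$$\mathbb E\big[\exp(|X_j-W_j|/\sigma_j)\mid V\big]\leq M\quad\text{for all }j.$$
- (II) *Smooth Siting Assumption.* Each $\pi_k$ belongs to
$$\mathcal G=\{g\in H^s:\ \|g\|_H\leq M,\ g\geq1/M\}.$$

Assumption (I) restricts only the size of the errors. They may be biased, dependent across pollutants, and related to $X$, $Z$ and $Y$. Their conditional law need not be smooth or complete. The lower bound in Assumption (II) is an overlap condition: monitors may be rarer at farmland concentrations, but not absent.

Write $\sigma=\max_j\sigma_j$ and $\sigma_A=\prod_{j\in A}\sigma_j$, and define
$$\rho=\sum_{\emptyset\neq A\subseteq[d]}\frac{\sigma_A}{\sqrt{1+n_A}}+\sigma^{s+1}.\tag{6}$$
Throughout, $c$ and $C$ are positive constants that depend only on $(d,p,s,K,M)$ and may change between occurrences.

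### 3.1 A theoretical guarantee for correcting MEB

For $B\subseteq[d]$, let $\partial_B=\prod_{j\in B}\partial/\partial x_j$. Call a measurable function $F(x,o)$ *smooth* if it is $d$ times continuously differentiable in $x$ and
$$\|F\|_*=\max_{B\subseteq[d]}\sup|\partial_BF|<\infty.$$
Monomials of degree at most two in $(x,z,y)$ have $\|F\|_*\leq2$.

**Theorem 1.** *Suppose Conditions (i)–(ii) and Assumptions (I)–(II) hold, and let $\varphi$ be smooth with $\|\varphi\|_*\leq2$. The estimator $\hat\theta$ of Section 4, which does not require knowledge of the siting functions, satisfies*
$$\mathbb E\Big|\hat\theta-\frac1N\sum_{i=1}^N\varphi(X_i,O_i)\Big|\leq C\rho.$$
*Here the sum runs over the target sample, and $X_i$ is the unobserved concentration vector of unit $i$. If Condition (iii) also holds, the corresponding regression estimator satisfies*
$$\mathbb E\|\hat\beta-\beta\|\leq C(N^{-1/2}+\rho).$$

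*Proof.* Given in Appendix C. ∎

### 3.2 A matching limit for every method

A *model* is a choice of $P$ and $\pi_1,\dots,\pi_K$ satisfying Conditions (ii)–(iii) and Assumptions (I)–(II).

**Theorem 2.** *Suppose Condition (i) holds and $M$ exceeds a constant depending on $(d,p,s)$. Fix any network, any error scales and any pollutant $j$.*

*(a) Every estimator $\tilde\beta_j$ satisfies*
$$\sup_{\rm models}\mathbb E|\tilde\beta_j-\beta_j|\geq c(N^{-1/2}+\rho).$$

*(b) For each nonempty $A\subseteq[d]$, there are two models with the same siting functions such that*
$$\beta_j=0\ \text{ in the first},\qquad \beta_j\leq-\frac{c\,\sigma_A}{\sqrt{1+n_A}}\ \text{ in the second}.$$
*The two laws of the data are within total variation distance $1/2$, and they are identical if $n_A=0$. In both models, all pollutant coefficients are nonpositive, and all pairwise correlations and partial correlations between pollutants are positive.*

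*Proof.* Given in Appendix D. ∎

Theorems 1 and 2(a) establish (1). Part (b) shows that the co-location terms remain when the siting functions are known. They also remain under the No Benefit and positive correlation assumptions of Kluger, Lobell and Owen (2023). The set $A$ need not contain the pollutant of interest.

**Corollary 1.** *In the setting of Theorem 2, suppose every $\sigma_j$ equals $\sigma$. Let $m$ be the largest integer such that every set of $m$ pollutants lies in some $S_k$. As $N$ and all $N_k$ tend to infinity, the lower and upper limits of the minimax error are of order $\sigma^{m+1}$ if $m<d$, and of order $\sigma^{s+1}$ if $m=d$.*

*Proof.* The rate tends to $\sum_{A:n_A=0}\sigma^{|A|}+\sigma^{s+1}$, and $s>d$. ∎

**Corollary 2.** *In the setting of Theorem 2, consider a sequence of networks and error scales with $N\to\infty$. A worst-case error of order $N^{-1/2}$ is attainable if and only if $N\sigma^{2s+2}$ and all the ratios $N\sigma_A^2/(1+n_A)$ stay bounded. If they all tend to zero, then*
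$$\sqrt N\,(\hat\beta-\hat\beta^{\rm oracle})\to0\quad\text{in probability},$$
*where $\hat\beta^{\rm oracle}$ is least squares on the true concentrations of all $N$ target units.*

*Proof.* The first claim restates (1). For the second, Theorem 1 puts the estimated moments within $o_p(N^{-1/2})$ of the oracle moments. With probability tending to one, both estimators apply the same Lipschitz map, defined in Section 4, to their moments. ∎

For comparison, suppose there is one site type and it measures every pollutant. A method that is consistent whenever siting is ignorable given $O$ converges to the coefficient of the law
$$P^{\rm ign}(dx,do)=P_1(dx\mid o)\,P(do),$$
because this law, with ignorable siting, generates the same data.

**Proposition 1.** *For $M$ as in Theorem 2, there is a model with $\beta=0$ in which the coefficient of pollutant $j$ under $P^{\rm ign}$ is at most $-c\sigma_j^2$.*

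*Proof.* Given in Appendix D. ∎

Such a correction can therefore still assign harm to a null pollutant. With the same unlimited data, Theorem 1 gives an error of order at most $\sigma^{s+1}$.

## 4. Construction of the estimator

The construction uses constants $T\geq1$ and $\sigma_0\leq1/T$, which are fixed in Appendix C and depend only on $(d,p,s,K,M)$. Let $\mathcal A$ consist of the nonempty sets with $n_A\geq3K2^d$. If $\sigma>\sigma_0$ or $\mathcal A$ is empty, we make no correction and take $\hat\theta=N^{-1}\sum_i\varphi(W_i,O_i)$.

Otherwise, assign each $A\in\mathcal A$ to the type $k$ with the largest sample among those that measure $A$. Reserve for $A$ three folds from that sample, each of size
$$m_A=\lfloor N_k/(3\cdot2^d)\rfloor,$$
with all folds disjoint. Also form three disjoint folds of the target sample, each of size $m_\emptyset=\lfloor N/3\rfloor$.

**Step 1: estimate the siting functions.** For $A\in\mathcal A$ and $f\in H^s$, define
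$$G_A(g,f)=L_g\big(g_A(x,z)f(v)\big)-P_Af(V).\tag{7}$$
This compares the observed distribution of $V$ at the sites assigned to $A$ with the distribution implied by $g$. Let $\hat G_A$ be its empirical version on the first folds, and put $\epsilon_A=m_A^{-1/2}+\rho$. Choose $g\in\mathcal G^{\mathcal A}$ to minimize
$$\sum_{A\in\mathcal A}\epsilon_A^{-1}\sup_{\|f\|_H\leq1}|\hat G_A(g,f)|.$$
A measurable minimizer exists because $\mathcal G$ is compact, and the criterion is continuous, in the $C^d$ norm. This $g$ is held fixed in the remaining steps.

**Step 2: remove the first-order effect of the error in $g$.** Call $b=(b_A)_{A\in\mathcal A}$ *admissible* if each $b_A$ is a measurable function of $v$ with $|b_A|\leq T\sigma_A$. Define
$$F_b=\varphi+\sum_{A\in\mathcal A}b_A(v)g_A(x,z),\qquad h_A^b=H_AF_b-b_A\quad(A\in\mathcal A).\tag{8}$$
Let $\mathcal H$ be the Hilbert space $(H^s)^{\mathcal A}$. We measure sensitivity to errors in $g$ by the linear functional
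$$\Gamma_b(f)=L_g\Big(\sum_{A\in\mathcal A}f_A(x,z)\,h_A^b\Big),\qquad f\in\mathcal H,\tag{9}$$
and seek a $b$ for which it is small. To each $f\in\mathcal H$ associate the admissible choice
$$b_A[f](v)=T\sigma_A\,\mathrm{sign}\,f_A(v).\tag{10}$$

Set $J=m_\emptyset$ and $f^1=0$. For $t=1,\dots,J$, do the following.

1. Put $b^t=b[f^t]$.
2. For each $B\in\mathcal A_0$, toss an independent coin with success probability $p_B=m_B/(2J)$. On success, take the next unused observation from the second fold of $B$, if one remains.
3. For each observation taken, form the functional
$$f\mapsto p_B^{-1}H_B\Big(\sum_Af_Ah_A^{b^t}\Big)$$
evaluated at that observation. Let $\gamma^t\in\mathcal H$ represent the sum of these functionals.
4. Put $f^{t+1}=f^t+\gamma^t$.

The output is $\bar b=J^{-1}\sum_tb^t$. Each functional above is a finite combination of point evaluations, so this step is a kernel method. It does not estimate the distribution of the measurement errors.

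**Step 3: average.** With $\hat P_A$ denoting the empirical measures of the third folds, set
$$\hat\theta=\frac1N\sum_{i=1}^N\varphi(W_i,O_i)+\sum_{A\in\mathcal A}\Big(\hat P_Ah_A^{\bar b}+\hat P_\emptyset\big[\bar b_A(V)g_A(V)\big]\Big).\tag{11}$$

For regression, apply Steps 2 and 3 to each first and second moment of $(U,Y)$. Let $\Theta$ be the compact convex set of moment vectors whose entries lie in $[-2,2]$ and whose implied $\mathrm{Cov}(U)$ has eigenvalues at least $1/(2M)$. Project the estimated moments onto $\Theta$ and solve the normal equations to obtain $\hat\beta$. This map from moments to coefficients is Lipschitz.

A linear parametric model for siting removes the last term of (6).

**Proposition 2.** *In the setting of Theorem 1, suppose the $\pi_k$ also lie in a known finite-dimensional subspace of $H^s$, and use that subspace in place of $H^s$. For $\sigma\leq\sigma_0$, Theorem 1 holds with $\sigma^{s+1}$ deleted from $\rho$. Here $T$, $\sigma_0$ and $C$ also depend on the subspace.*

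One more derivative permits confidence intervals. Let $R=N^{-1/2}+\rho$. Let $\check\beta$ be the version of $\hat\beta$ in which the first average in (11) also uses only the third fold. Let $\hat\tau_j$ be the delta-method standard error of $\check\beta_j$, computed from third-fold sample covariances with $g$ and $\bar b$ treated as fixed.

**Proposition 3.** *Consider a sequence of problems satisfying (i)–(iii) and (I)–(II), with $N\to\infty$ and $\sigma\to0$. Suppose each $n_A$ is either zero or tends to infinity, and $\sum_{A:n_A=0}\sigma_A=o(R)$. Suppose also that the $\pi_k$ have $H^{s+1}$ norm at most $M$, and impose this bound on $g$ in Step 1. For every fixed $\kappa>0$, the interval*
$$\check\beta_j\pm(z_{1-\alpha/2}\,\hat\tau_j+\kappa R)$$
*has length $O_p(R)$ and asymptotic coverage at least $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

Both propositions are proved in Appendix C.

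## 5. Discussion

Our results have several limitations. First, they determine orders of magnitude. The constants have not been optimized and may be large for six pollutants, so the theory does not guarantee a numerical gain for a particular, very noisy data product. Second, the smoothness requirement grows with the number of variables, and we do not know the minimax rate for rougher siting functions. Third, we assume independent observations and continuous covariates, which excludes spatial dependence and county fixed effects. Fourth, Step 1 is a nonconvex optimization. We have not analyzed its computational cost or tested the estimator on data.

Within these limits, the results support and refine the recommendation of Kluger, Lobell and Owen (2023) that full suites of monitors be placed near farmland. Location and co-location can partly substitute for each other. If sites are drawn at random from the target population, one may take $g_A=1$. Then $H_A\varphi=0$ for quadratic $\varphi$ whenever $|A|\geq3$, so co-locating pairs suffices for linear regression.

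If sites follow pollution levels, every set of pollutants matters, with an importance given by the product of its proxy errors. The largest terms of (1) then indicate whether a study is limited by its sample size, by particular gaps in co-location, or by proxy accuracy alone.

## Appendix A. Notation and standard facts

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Lebesgue norms on $\Omega$, and $\|\cdot\|$ for the norm of $\mathcal H$ or its dual. A function on $\Omega$ is evaluated at $(x,z)$ unless the argument $v$ is shown. Define
$$\Lambda=1+\max_j\frac{|x_j-w_j|}{\sigma_j},\qquad [F]_B(x,o)=\sup_{x'}|\partial_BF(x',o)|,$$
where $x'$ ranges over the box with opposite corners $w$ and $x$.

By Assumption (I), each fixed moment of $\Lambda$ given $V$ is bounded. By Assumption (II), $P_Ah\leq C\,Ph$ for $h\geq0$. Put $\rho_0=\sum_{A\notin\mathcal A_0}\sigma_A$. Since $c(1+n_A)\leq m_A\leq m_\emptyset$ for $A\in\mathcal A$, and every $n_A$ is at most $KN$,
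$$\rho_0+\sum_{A\in\mathcal A}\sigma_Am_A^{-1/2}+\sigma m_\emptyset^{-1/2}\leq C\rho.\tag{12}$$

We use two standard facts. The first is the Sobolev inequality for $s>d+q/2$,
$$\|f\|_{C^d(\Omega)}\leq C\big(\|f\|_1+\|\nabla^sf\|_2\big),\tag{13}$$
where $\nabla^sf$ collects the derivatives of order $s$.

The second is a maximal inequality. Let functions $h_\lambda$ be indexed by a bounded subset of a finite product of copies of $H^s$. Suppose that $|h_\lambda|\leq E$ and $|h_\lambda-h_{\lambda'}|\leq E\|\lambda-\lambda'\|_{C^d}$ for some function $E$. Then the empirical measure $Q_m$ of $m$ independent draws from $Q$ satisfies
$$\mathbb E\sup_\lambda|(Q_m-Q)h_\lambda|\leq C\,(QE^2)^{1/2}m^{-1/2}.\tag{14}$$
Indeed, the index set has $\epsilon$-entropy $O(\epsilon^{-q/(s-d)})$ in $C^d$, by Birman and Solomjak (1967) applied to the derivatives of order at most $d$. The exponent is less than two, so Theorems 2.7.11 and 2.14.2 of van der Vaart and Wellner (1996) give (14).

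## Appendix B. Bounds for the decomposition

**Lemma 1.** *For $g\in\mathcal G^{\mathcal A}$, smooth $F$, and $A,B\subseteq[d]$,*
$$[H_AF]_B\leq C\Big(\prod_{j\in A\setminus B}|x_j-w_j|\Big)\sum_{D\subseteq A}[F]_D.$$
*The product is at most $\min(1,\Lambda^d\sigma_{A\setminus B})$. In particular, $\|H_AF\|_*\leq C\|F\|_*$, and the last sum in (5) is at most $C\rho_0\|F\|_*$ in absolute value.*

*Proof.* We first show by induction on $|A|$ that $H_AF=0$ whenever $x_j=w_j$ for some $j\in A$. In (3), the terms with $j\in B$ vanish by induction, and $x^A=x^{A\setminus\{j\}}$. The remaining numerator is zero by (3) for $A\setminus\{j\}$.

Expanding the recursion expresses $H_AF$ as a linear combination of the values $F(x^D,o)$ for $D\subseteq A$. The coefficients are polynomials in values of the $g$'s at the points $(x^D,z)$ and in their reciprocals. By (13) and the lower bound in $\mathcal G$, these coefficients have bounded derivatives up to order $d$. Hence
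$$[H_AF]_A\leq C\sum_{D\subseteq A}[F]_D.$$

For $B\subseteq A$, the vanishing property shows that $\partial_BH_AF$ is the integral of $\partial_AH_AF$ from $w_j$ to $x_j$ over the coordinates $j\in A\setminus B$. This proves the bound. For $B\not\subseteq A$, the left side is zero. ∎

**Lemma 2.** *Let $f\in H^s$, $B\subseteq[d]$, $a\in\{1,2\}$ and $\lambda\in[\sigma,1]$. Then*
$$\big\|\Lambda^{2d}[f]_B\big\|_{L^a(P)}\leq C\lambda^{-|B|}\big(\|f\|_a+\lambda^s\|f\|_H\big).$$

*Proof.* Partition $\Omega$ into cubes $Q$ of side $\ell=1/\lceil1/\lambda\rceil\in[\lambda/2,\lambda]$, and let $f_Q=\sup_Q|\partial_Bf|$. Rescaling (13) gives
$$f_Q\leq C\ell^{-|B|}\Big(\ell^{-q}\int_Q|f|+\ell^s\Big(\ell^{-q}\int_Q|\nabla^sf|^2\Big)^{1/2}\Big).$$
By Jensen's inequality, $(\sum_Q\ell^qf_Q^a)^{1/a}$ is bounded by the right side of the lemma.

Let $e(Q,Q')$ be the sup-norm distance between the centers of two cubes, divided by $\ell$. If $V\in Q'$ and the box between $V$ and $U$ meets $Q$, then $1+e(Q,Q')\leq2\Lambda$, because $\sigma\leq2\ell$. Therefore, on $\{V\in Q'\}$,
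$$[f]_B^a\leq\sum_Qf_Q^a\Big(\frac{2\Lambda}{1+e(Q,Q')}\Big)^{q+1}.$$
Multiply by $\Lambda^{2da}$ and take expectations. The result follows from the conditional moment bounds on $\Lambda$, together with $P(V\in Q')\leq M\ell^q$ and $\sum_{Q'}(1+e(Q,Q'))^{-q-1}\leq C$. ∎

## Appendix C. Proofs of Theorem 1 and Propositions 2 and 3

In Lemmas 3–6, $\mathcal A$ is nonempty and $\sigma\leq\sigma_0$, where $\sigma_0$ is sufficiently small. Sums over $A$ and $B$ run over $\mathcal A$ unless stated otherwise.

### C.1 Accuracy of the estimated siting functions

Let $g$ be the output of Step 1, and put
$$r=\|\delta\|\leq C,\qquad \nu_A=\|\delta_A\|_2+\sigma^{s/2}\|\delta_A\|_H.$$
Lemma 2 with $\lambda=\sqrt\sigma$ gives
$$\big\|\Lambda^{2d}[\delta_A]_D\big\|_{L^2(P)}\leq C\sigma^{-|D|/2}\nu_A.\tag{15}$$

**Lemma 3.** *There is a random variable $\xi\geq1$ with $\mathbb E\xi\leq C$ such that*
$$\sum_A\sigma_A\nu_A^2\leq C\rho\,\xi r\qquad\text{and}\qquad \nu_A^2\leq C(\epsilon_A\xi+\sigma)\ \text{ for each }A.$$

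*Proof.* Set
$$\xi=1+\sum_A\epsilon_A^{-1}\sup|\hat G_A-G_A|,$$
where the supremum is over $\mathcal G^{\mathcal A}$ and $\|f\|_H\leq1$.

For $B\in\mathcal A_0$, the proof of Lemma 1 expresses $H_Bg_A$ as an integral over a box of volume at most $\Lambda^d\sigma_B$. The integrand is a polynomial in values of the $g$'s, their reciprocals and their derivatives up to order $d$. Thus (14) applies to the functions $f(v)H_Bg_A$ with $E=C\Lambda^d\sigma_B$. It also applies to the functions $f(v)$ with $E=C$. By (12), $\mathbb E\xi\leq C$.

For $\|f\|_H\leq1$, formula (5) gives
$$G_A(g,f)=P[\delta_A(U)f(V)]-\sum_BP[\delta_B(U)f(V)H_Bg_A]+O(\rho_0).\tag{16}$$
In particular, $|G_A(\pi,f)|\leq C\rho$. Comparing the criterion at $g$ with its value at $\pi$ then gives
$$\sup_{\|f\|_H\leq1}|G_A(g,f)|\leq C\epsilon_A\xi.$$

Apply (16) with $f$ proportional to $\delta_A$. By Lemma 1, (15) and the Cauchy–Schwarz inequality,
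$$P[\delta_A(U)\delta_A(V)]\leq C\epsilon_A\xi r+C\|\delta_A\|_2\sum_B\sigma_B\nu_B.$$
On the other hand, $|\delta_A(U)-\delta_A(V)|\leq\sigma\Lambda\sum_j[\delta_A]_{\{j\}}$. Condition (ii) and (15) therefore give
$$P[\delta_A(U)\delta_A(V)]\geq M^{-1}\|\delta_A\|_2^2-C\sqrt\sigma\,\nu_A\|\delta_A\|_2.$$

Combine these bounds, using $(\sum_B\sigma_B\nu_B)^2\leq2^d\sigma\sum_B\sigma_B\nu_B^2$. After absorbing a term $C\sigma\nu_A^2$ into the left side, we obtain
$$\nu_A^2\leq C(\epsilon_A\xi+\sigma^s)r+C\sigma\sum_B\sigma_B\nu_B^2.$$
The second claim follows because $r$ and the $\nu_B$ are bounded. For the first, multiply by $\sigma_A$, sum over $A$, and absorb the last term. It remains to note that $\sigma_A(\epsilon_A+\sigma^s)\leq C\rho$. ∎

### C.2 Bias for an admissible $b$

Since $T\sigma\leq1$, every admissible $b$ has $\|F_b\|_*\leq C$ and $\|h_A^b\|_*\leq C$. For $A,B\in\mathcal A$ and $f\in H^s$, we also have
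$$|H_B(f\,H_AF_b)|\leq C\Lambda^{2d}\sum_{D\subseteq B}\min(\sigma_A\sigma_D,\ \sigma_B)\,[f]_D,\tag{17}$$
$$|H_B(f\,b_A)|\leq CT\Lambda^d\sigma_A\sigma_B\sum_{D\subseteq B}[f]_D.\tag{18}$$
None of these constants depends on $T$.

Inequality (18) is immediate from Lemma 1. For (17), two applications of Lemma 1 and the Leibniz rule give terms $C\Lambda^{2d}\sigma_B\sigma_{A\setminus D'}[f]_D$, where $D$ and $D'$ are disjoint subsets of $B$. The factor $\sigma_B\sigma_{A\setminus D'}$ is at most $\sigma_B$. It is also at most $\sigma_D\sigma_{D'}\sigma_{A\setminus D'}\leq\sigma_D\sigma_A$.

Let $\theta(b)=L_g(F_b)-\sum_AP_Ab_A$. This is the population version of (11), with $b$ in place of $\bar b$.

**Lemma 4.** *For fixed $T$ and every admissible $b$,*
$$|\theta(b)-P\varphi|\leq C\rho_0+Cr\big(\|\Gamma_b\|+\rho\xi\big).$$

*Proof.* Applying (5) to $F_b$ gives
$$\theta(b)-P\varphi=-\sum_AP[\delta_Ah_A^b]+O(\rho_0).$$
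Applying (5) again, now to $\sum_A\delta_Ah_A^b$, gives
$$\sum_AP[\delta_Ah_A^b]=\Gamma_b(\delta)+\sum_{A,B}P\big[\delta_BH_B(\delta_Ah_A^b)\big]+O(\rho_0).$$

The factors $\min(\sigma_A\sigma_D,\sigma_B)$ and $\sigma_A\sigma_B$ in (17) and (18) are both at most $(\sigma_A\sigma_B\sigma_D)^{1/2}$. Since $\sigma_D\leq\sigma^{|D|}$, inequality (15) yields
$$\|H_B(\delta_Ah_A^b)\|_{L^2(P)}\leq C(\sigma_A\sigma_B)^{1/2}\nu_A.$$
It also gives $\|\delta_B\|_{L^2(P)}\leq C\nu_B$. The double sum is therefore bounded in absolute value by $C\sum_A\sigma_A\nu_A^2$, and Lemma 3 finishes the proof. ∎

### C.3 The sequential step

**Lemma 5.** *The constant $T$ can be chosen so that, for every $f\in\mathcal H$,*
$$\Gamma_{b[f]}(f)\leq C\sigma^{s+1}\|f\|.$$

*Proof.* Write $b=b[f]$, so that
$$\Gamma_b(f)=\sum_A\sum_{B\in\mathcal A_0}P_BH_B(f_Ah_A^b).$$
Since $H_AF_b$ vanishes at $x=w$, the term with $B=\emptyset$ equals
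$$-T\sigma_AP|f_A(V)|\leq-\frac TM\sigma_A\|f_A\|_1.$$

For $B\neq\emptyset$, use (17), (18) and Lemma 2 with $a=1$ and $\lambda=T\sigma$. For $D\subseteq B$,
$$\sigma_D\lambda^{-|D|}\leq1\qquad\text{and}\qquad T\sigma_B\lambda^{-|D|}\leq T^{1-|B|}\leq1.$$
Hence there is a constant $C_1$, not depending on $T$, such that
$$\Gamma_b(f)\leq\sum_A\sigma_A\Big\{\Big(C_1-\frac TM\Big)\|f_A\|_1+C_1(T\sigma)^s\|f_A\|_H\Big\}.$$
Take $T=\max(1,C_1M)$. ∎

**Lemma 6.** *Conditionally on the first folds, $\mathbb E\|\Gamma_{\bar b}\|^2\leq C\rho^2$.*

*Proof.* Put $\bar\sigma_B=\sigma_B$ for $B\in\mathcal A$, and $\bar\sigma_\emptyset=\sigma$. At any observation, the functional $f\mapsto H_B(\sum_Af_Ah_A^b)$ has norm at most $C\Lambda^d\bar\sigma_B$. For $B\neq\emptyset$ this follows from Lemma 1 and (13). For $B=\emptyset$, the functional is $-\sum_Af_A(v)b_A(v)$. By (12),
$$\mathbb E\|\gamma^t\|^2\leq C\sum_{B\in\mathcal A_0}\bar\sigma_B^2/p_B\leq CJ\rho^2.$$

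Let $\mathcal F_t$ record the coins and observations used before round $t$. The next unused observation in any fold is independent of this history. Therefore
$$\mathbb E[\gamma^t\mid\mathcal F_t]=\Gamma_{b^t}+e^t,\qquad \|e^t\|\leq C\sum_{B\in\mathcal A_0}\bar\sigma_B\,\mathbf 1\{\text{fold }B\text{ is exhausted before round }t\}.$$
By Chebyshev's inequality, exhaustion has probability at most
$$\Pr\{\mathrm{Bin}(J,p_B)\geq m_B\}\leq2/m_B.$$
Thus $\mathbb E\|e^t\|^2\leq C\rho^2$.

Let $y_t=(\mathbb E\|f^t\|^2)^{1/2}$. Expanding $\|f^t+\gamma^t\|^2$ and using Lemma 5 gives
$$y_{t+1}^2\leq y_t^2+C\rho\,y_t+CJ\rho^2.$$
The maximum $y$ of $y_1,\dots,y_{J+1}$ then satisfies $y^2\leq CJ\rho y+CJ^2\rho^2$, so $y\leq CJ\rho$.

Finally, $\Gamma_b$ is affine in $b$, which gives
$$J\,\Gamma_{\bar b}=f^{J+1}-\sum_{t=1}^Je^t-\sum_{t=1}^J\big(\gamma^t-\mathbb E[\gamma^t\mid\mathcal F_t]\big).$$
Each of the three terms has mean squared norm at most $CJ^2\rho^2$. For the last term, this uses the orthogonality of martingale differences. ∎

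### C.4 Proof of Theorem 1

Let $\Delta=\varphi(X,O)-\varphi(W,O)$, so that $|\Delta|\leq C\sigma\Lambda$. If $\sigma>\sigma_0$ or $\mathcal A$ is empty, then $\sigma\leq C\rho$, and the first claim follows at once.

Otherwise, let $\hat\Delta$ be the sum over $A$ in (11). Given the first two folds and the coins, its mean is $\theta(\bar b)-P\varphi(W,O)$. Its conditional variance is at most $C\rho^2$, by Lemma 1 and (12). Lemmas 3, 4 and 6 then give
$$\mathbb E|\hat\Delta-P\Delta|\leq C\rho.$$
The average of $\Delta$ over the target sample differs from $P\Delta$ by at most $C\sigma N^{-1/2}\leq C\rho$ in mean. The triangle inequality proves the first claim.

Each estimated moment thus has mean absolute error at most $C(N^{-1/2}+\rho)$. Under Condition (iii), the true moment vector lies in $\Theta$. The Lipschitz property of the map to coefficients proves the second claim. ∎

### C.5 Proofs of Propositions 2 and 3

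*Proof of Proposition 2.* On a finite-dimensional subspace, $\|f\|_H\leq C\|f\|_1$, so Lemma 2 holds without the term $\lambda^s\|f\|_H$. We may then take $\nu_A=\|\delta_A\|_2$, which removes $\sigma^s$ from the proof of Lemma 3. The bound in Lemma 5 becomes $\Gamma_{b[f]}(f)\leq0$. For $\sigma\leq\sigma_0$, these were the only sources of the term $\sigma^{s+1}$. ∎

*Proof of Proposition 3.* The smaller constraint set still contains $\pi$, so Lemmas 3–6 remain valid. Lemma 3 gives $\|\delta_A\|_2\to0$ in probability. Since $\delta_A$ is bounded in $H^{s+1}$, which embeds compactly in $H^s$, also $r\to0$ in probability. By Lemmas 4 and 6, the conditional bias of each estimated moment, given Steps 1 and 2, is $o_p(R)$.

The true moments stay a fixed distance inside $\Theta$, and $R\to0$. The delta method therefore gives
$$\check\beta_j-\beta_j=S+o_p(R),$$
where $S$ is conditionally a sum of independent centered third-fold terms. Their variances sum to some $\tau^2\leq CR^2$. With $\sigma_\emptyset=1$, their absolute third moments sum to at most
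$$C\sum_{A\in\mathcal A_0}\sigma_A^3m_A^{-2}=o(R^3).$$
The corresponding fourth-moment bounds, and consistency of the estimated gradient, give $\hat\tau_j^2-\tau^2=o_p(R^2)$.

Fix $a>0$. On $\{\tau\geq aR\}$, the Berry–Esseen theorem shows that
$$\Pr\{|S|>z_{1-\alpha/2}\,\tau+\kappa R/2\mid\text{Steps 1 and 2}\}\leq\alpha+o(1).$$
On $\{\tau<aR\}$, Chebyshev's inequality bounds the same probability by $4a^2/\kappa^2$. Choosing $a$ small proves the coverage claim. The length claim follows from $\hat\tau_j=O_p(R)$. ∎

## Appendix D. Proofs of Theorem 2 and Proposition 1

In all the constructions, $Z$ is uniform and independent of $W$, and $W$ has density
$$1+d^{-2}\sum_{l<l'}(2w_l-1)(2w_{l'}-1)\in[1/2,\,3/2].$$
Each $W_l$ has variance $1/12$, and distinct coordinates have covariance $1/(36d^2)$. Let $I$ be the indicator of $W\in[1/4,3/4]^d$, so that $PI=2^{-d}$. Every model below satisfies (ii)–(iii) and (I)–(II) once $M$ exceeds a constant depending on $(d,p,s)$.

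### D.1 Proof of Theorem 2(b)

Let $\eta_1,\dots,\eta_d$ be independent fair signs, independent of $V$, and set
$$X_l=W_l+I\sigma_l\eta_l/4.$$
Then $\mathrm{Cov}(X)$ is the sum of $\mathbf 1\mathbf 1^{\mathsf T}/(36d^2)$ and a diagonal matrix with entries in $[1/18,1/6]$. By the Sherman–Morrison formula, the off-diagonal entries of its inverse are negative, and all entries of the inverse have absolute value between $c$ and $C$. Since $Z$ is independent of $X$, all pollutant correlations and partial correlations are positive.

Fix $i\in A$. Give every site type the siting function
$$\pi(x)\propto\exp\Big(-\sum_{l\in A\setminus\{i\}}x_l\Big),$$
normalized to have mean one, and define
$$\psi=I\,\frac{\pi(W)}{\pi(X)}\prod_{l\in A}\eta_l.$$
This is a bounded function of $(X,W)$. Let $\beta^0\in\mathbb R^d$ have $j$th entry zero and all other entries $-1/d$. For small $|\epsilon|$, let $Y\in\{-1,1\}$ have conditional mean
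$$\mathbb E[Y\mid X,V]=(\beta^0)^{\mathsf T}\big(X-\tfrac12\mathbf 1\big)+\epsilon\psi.\tag{19}$$
We compare this model with the one having $\epsilon=0$. The law of $(X,V)$ is the same in both.

*The data.* Averaging over $\eta_i$ gives $\mathbb E[\psi\mid V]=0$, so the law of the target sample does not depend on $\epsilon$. If $S_k\not\supseteq A$, averaging over a sign indexed by $A\setminus S_k$ gives
$$\mathbb E[\pi(X)\psi\mid X_{S_k},V]=I\,\pi(W)\,\mathbb E\Big[\prod_{l\in A}\eta_l\Bigm|X_{S_k},V\Big]=0.$$
Hence the law of the type $k$ data does not depend on $\epsilon$ either.

Each of the remaining $n_A$ observations contributes Kullback–Leibler divergence at most $C\epsilon^2$, because the outcome probabilities at $\epsilon=0$ lie in $[1/4,3/4]$. Take $|\epsilon|=c/\sqrt{1+n_A}$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/2$, and the distance is zero if $n_A=0$.

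*The coefficients.* Averaging over $\eta_i$ shows that $\psi$ has mean zero and is uncorrelated with $Z$ and with $X_l$ for $l\neq i$. For the remaining coordinate,
$$\mathbb E[X_i\psi]=2^{-d}\,\frac{\sigma_i}4\prod_{l\in A\setminus\{i\}}\sinh(\sigma_l/4)\geq c\,\sigma_A.$$
The vector of pollutant coefficients is therefore
$$\beta^0+\epsilon\,\mathbb E[X_i\psi]\,\mathrm{Cov}(X)^{-1}\mathbf e_i,$$
where $\mathbf e_i$ is the $i$th basis vector. Choose the sign of $\epsilon$ to make its $j$th entry negative. That entry is then at most $-c\sigma_A/\sqrt{1+n_A}$. The other entries remain negative if the constant in $|\epsilon|$ is small enough. ∎

### D.2 Proof of Theorem 2(a)

Suppose two data laws are within total variation distance $1/2$, and their values of $\beta_j$ differ by $a$. Then every estimator has mean absolute error at least $a/4$ under one of them. Since (1) has a bounded number of terms, it suffices to find such a pair for each term. Part (b) handles the terms indexed by $A$.

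For $N^{-1/2}$, use (19) with $\pi=1$, $\psi=X_j-1/2$ and $\epsilon=-cN^{-1/2}$. This changes $\beta_j$ by $\epsilon$. There are at most $(K+1)N$ observations, so the same divergence bound applies.

For $\sigma^{s+1}$, choose $i$ with $\sigma_i=\sigma$, and put $\ell=1/\lceil C_2/\sigma\rceil$ for a large constant $C_2$. Divide $[0,1]$ into intervals of length $\ell$, and let $\mu(w)$ be the midpoint of the interval containing $w$. Under $P$, let $Y$ and $\eta$ be independent fair signs, independent of $V$, and set
$$X_i=\mu(W_i)+\frac\ell4\,\eta\,\mathbf 1\{Y=1\},\qquad X_l=W_l\quad(l\neq i).$$
The function $\omega(x)=-\sin(2\pi x_i/\ell)$, in which $\pi$ denotes the usual constant, satisfies $\omega(X)=\eta\mathbf 1\{Y=1\}$. Thus $\mathbb E[\omega(X)\mid O]=0$.

The first model has target law $P$ and all siting functions equal to one. The second has
$$dP'=(1+\epsilon\omega)\,dP,\qquad \pi_k'=\frac1{1+\epsilon\omega},\qquad \epsilon=\ell^s/2.$$
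The derivatives of $\pi_k'$ up to order $s$ are bounded by a constant depending only on $s$. Both models give the same law to $O$ in the target population, and both give the law $P$ at every monitoring site. Their data laws are therefore identical.

Under $P$, we have $\mathrm{Cov}(U,Y)=0$, so $\beta=0$. Under $P'$, the mean of $Y$ is still zero, and
$$\mathrm{Cov}_{P'}(U,Y)=\epsilon\,P[UY\omega]=\frac{\epsilon\ell}8\,\mathbf e_i.$$
Also $\mathrm{Cov}_{P'}(U)=\mathrm{Cov}(V)+O(\ell)$. For large $C_2$, the $(j,i)$ entry of its inverse is therefore bounded away from zero. Hence $|\beta_j|\geq c\epsilon\ell\geq c\sigma^{s+1}$ in the second model. ∎

### D.3 Proof of Proposition 1

Let $Y$ and $\eta$ be independent fair signs, independent of $V$. Set
$$X_j=W_j+\frac{\sigma_j}4\,\eta\,I\,\mathbf 1\{Y=-1\},\qquad X_l=W_l\quad(l\neq j),$$
and take $\pi_1(x)\propto e^{x_j}$. Then $\beta=0$. Under $P^{\rm ign}$, the conditional mean of $X_j-W_j$ given $O$ is $(\sigma_j/4)\tanh(\sigma_j/4)\,I\,\mathbf 1\{Y=-1\}$. Consequently,
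$$\mathrm{Cov}_{P^{\rm ign}}(U,Y)=-2^{-d-1}\,\frac{\sigma_j}4\tanh(\sigma_j/4)\,\mathbf e_j.$$
Under this law, $\mathrm{Cov}(U)$ is nonsingular, because $\mathrm{Cov}(V)$ is nonsingular and $X_j$ is not determined by $O$. The $(j,j)$ entry of its inverse is at least $1/\mathrm{Var}(X_j)\geq4$. The coefficient of pollutant $j$ is therefore at most $-c\sigma_j^2$. ∎
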